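# Causal Concentration of Measure for Chance-Constrained Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Concentration of measure turns a chance constraint into a constraint on an expectation when the decision is fixed in advance. Under feedback this reduction fails, because a policy may react discontinuously. We restore it for arbitrary measurable policies by feeding the policy a causally modified copy of the disturbance. We assume observed, independent disturbances with a dimension-free concentration function $h$, and a constraint that is Lipschitz in the disturbance for each fixed input sequence. Our main theorem says that such disturbances concentrate causally with the same $h$, up to a constant and to factors arbitrarily close to one in its argument and exponent. The Gaussian isoperimetric inequality holds causally with no loss. For log-concave $h$, the open-loop safety margin therefore suffices in closed loop, up to a factor tending to one with the reliability, uniformly in the horizon and with no increase in worst-case input cost. For $n$ scalar disturbances and fixed accuracy and confidence, we give a scenario program that needs $O(n\log n)$ sampled trajectories, whatever the violation level and the policy class.

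**Keywords:** Chance-Constrained Optimization, Feedback Policies, Concentration of Measure, Causal Transport, Gaussian Isoperimetry, Non-Convex Scenario Program

## 1. INTRODUCTION

Chance-constrained programming (CCP) seeks the cheapest decision that violates a constraint with probability at most $\epsilon$. In control, the constraint concerns a whole trajectory and the decision is a feedback policy. Safety requirements make $\epsilon$ very small, while obstacles, discrete inputs and temporal specifications make the problem non-convex.

Existing methods address some of these difficulties. The scenario approach (Campi and Garatti (2008); Grammatico et al. (2016)) needs a sample size that grows with $1/\epsilon$ and with the dimension of the decision. Structural assumptions on the constraint can reduce the dependence on $\epsilon$ (Nemirovski and Shapiro (2006); Choi et al. (2026)). Dynamic programming handles general policies, but works with a model and a discretized state space (Ono et al. (2015)).

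Soudjani and Majumdar (2018) proposed a route that uses no convexity. If the constraint function $g$ is $\rho$-Lipschitz in a disturbance with concentration function $h$, then $\mathbb Eg+\rho h^{-1}(\epsilon)\le0$ implies the chance constraint. They treat open-loop inputs and remark that the approach also applies in closed loop. A direct application, however, needs the Lipschitz constant of the closed loop. This is infinite for a switching policy, and the implication can then be false (Example 3).

In this paper we show that the reduction holds for every measurable policy after one modification. The policy receives a sequence $Y$ in place of the disturbance $\delta$, where $Y_k$ is computed from $\delta_1,\dots,\delta_k$. We prove that for independent disturbances with dimension-free concentration, and for *any* integrable function $F$, one can choose $Y$ so that
$$\mathbb E\left[\frac{e^{F(Y)-\mathbb EF(\delta)}}{h\big((1-\eta)\|Y-\delta\|\big)^{1-\eta}}\right]\le C .$$
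Here $\eta>0$ is arbitrarily small, and $C$ depends on neither $F$ nor the horizon. Thus a function with no regularity behaves as a concentrated one, at the price of a small causal change of its argument. For Gaussian disturbances we obtain an exact statement: the nearby point promised by the isoperimetric inequality can be found causally, with the same probability.

In control terms, only the open-loop sensitivity $\rho$ has to be paid for. Under Gaussian noise, any controller that meets a constraint with margin $6\rho$ half of the time can be turned into one that meets it with probability $1-10^{-9}$. For independent scalar disturbances we also give a data-driven construction. Its sample size is independent of $\epsilon$ and is optimal for our scenario program up to a logarithmic factor.

The closest earlier work concerns online concentration. Etesami et al. (2020) move a point into a large set one coordinate at a time, with bounds in Hamming distance. Beigi et al. (2025) treat the Gaussian measure in Euclidean distance and bound the expected squared displacement, using the coupling of Talagrand (1996). Causal transport inequalities likewise bound expected costs (Backhoff et al. (2017); Bayraktar and Lim (2026)). We need the tail of the displacement. We obtain it exactly in the Gaussian case, and with the asymptotically best exponent for every dimension-free $h$.

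Our induction over time is the tensorization of Maurey (1991), read as a strategy. The one-step inequality it requires was known for Gaussian and exponential $h$ (Gozlan (2009); Bobkov et al. (2001); Gozlan et al. (2015)). Our main technical step is to prove it for arbitrary $h$ without losing a constant factor in the tail exponent.

Section 2 defines closed-loop CCP. Section 3 reduces it to expectation constraints and to a scenario program. Section 4 proves the concentration results on which Section 3 rests, and Section 5 applies them to the LQG problem.

## 2. PRELIMINARIES: CLOSED-LOOP CCP

Let $\delta=(\delta_1,\dots,\delta_n)$ consist of independent random vectors whose laws $\mu_k$ belong to a family $\mathcal M$. We write $|\cdot|$ for the Euclidean norm of one vector and $\|\cdot\|$ for that of a sequence. We put $A^r=\{x:\operatorname{dist}(x,A)\le r\}$, and $\Phi$ is the standard normal distribution function.

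The input is $u=(u_0,\dots,u_n)$, where $u_k$ lies in a Borel set $U_k$. A *policy* $\pi$ is a sequence of Borel maps $u_k=\pi_k(\delta_1,\dots,\delta_k)$. For Borel functions $J$ and $g$ we consider
$$\mathrm{CCP}:\begin{cases}\min\limits_{\pi}\ \mathcal J(\pi):=\sup\limits_y J(\pi(y))\\ \text{s.t. }\ \mathbb P\big(g(\pi(\delta),\delta)\le0\big)\ge1-\epsilon.\end{cases}\tag{1}$$
Some sets $U_k$ may be singletons. Open-loop problems are the case where only $u_0$ is free.

**Assumption 1.** For every fixed $u$, the map $\delta\mapsto g(u,\delta)$ is $\rho$-Lipschitz.

**Assumption 2.** (Dimension-free concentration). There is a continuous non-increasing $h:[0,\infty)\to[0,1]$, tending to zero, such that
$$\nu\big(|f-\mathbb E_\nu f|>t\big)\le h(t),\qquad t\ge0,\tag{2}$$
for every finite product $\nu$ of members of $\mathcal M$, repetitions allowed, and every $1$-Lipschitz $f$. Not all members of $\mathcal M$ are point masses.

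We write $h^{-1}(\epsilon)=\min\{t:h(t)\le\epsilon\}$. Assumption 2 holds with an exponential $h$ under a common Poincaré inequality, and with a Gaussian $h$ under a common log-Sobolev inequality. Conversely, it implies that all $\mu\in\mathcal M$ satisfy a Poincaré inequality $\mathsf{Var}_\mu f\le\sigma^2\int|\nabla f|^2d\mu$ with a common $\sigma$ (see Section 4.3). Nothing is assumed about the dependence of $g$ or $J$ on $u$.

**Example 3.** Let $\delta_1,\delta_2$ be standard normal, $u_1\in\{0,1\}$ and $g=\delta_2-Ku_1$, so that $\rho=1$. The policy $u_1=\mathbf 1\{\delta_1\le0\}$ has $\mathbb Eg=-K/2$. Yet it violates the constraint with probability at least $1/4$, however large $K$ is. For large $K$ it is repaired by feeding it $\min(\delta_1,0)$.

Every feasible policy in this example has $\mathbb Eu_1\ge1-2\epsilon$. A repair therefore cannot always preserve an expected cost, which explains the worst-case cost in (1).

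**Definition 4.** A *filter* is a Borel map $T$ from disturbance sequences to disturbance sequences whose $k$-th output depends only on the first $k$ inputs. We write $Y=T(\delta)$.

If $\pi$ is a policy, so is $\pi\circ T$, and $\mathcal J(\pi\circ T)\le\mathcal J(\pi)$. Under Assumption 1,
$$g(\pi(Y),\delta)\le g(\pi(Y),Y)+\rho\|Y-\delta\|.\tag{3}$$

Our filters select approximate minimizers of Borel functions. Such selections can be made universally measurable (Bertsekas and Shreve (1978), Propositions 7.47 and 7.50), so they agree almost surely with Borel filters. We use this without further comment.

## 3. FROM CLOSED-LOOP CCP TO SP

The margin in our constraints is defined through an inequality for a single time step, of the type introduced by Maurey (1991) and Bobkov and Götze (1999).

**Definition 5.** A non-decreasing $c:[0,\infty)\to[0,\infty)$ is *admissible* if
$$\int\exp\Big(\inf_y\{f(y)+c(|x-y|)\}\Big)\,d\mu(x)\le\exp\int f\,d\mu\tag{4}$$
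for all $\mu\in\mathcal M$ and all $\mu$-integrable Borel $f$ that are bounded below. A number $m$ is a *margin* for $\epsilon$ if there are an admissible $c$ and $\theta>0$ such that
$$\theta(\|d\|-m)\le\ln\epsilon+\sum_kc(d_k)\tag{5}$$
for every finite sequence $d$ of non-negative numbers.

**Proposition 6.** Let Assumption 2 hold.

(a) If $h(t)\le Ke^{-t^2/2s^2}$ for some $K,s>0$, then $m=s\sqrt{2\ln(1/\epsilon)}$ is a margin for every $\epsilon\in(0,1)$, with $c(d)=d^2/2s^2$ and $\theta=m/s^2$.

(b) If $\ln h$ is concave and $\eta>0$, then $(1+\eta)h^{-1}(\epsilon)$ is a margin for all $\epsilon\le\epsilon_0(\eta,h,\mathcal M)$.

The proof is in Section 4.3. Given a margin $m$, define the Expected-Constrained Program
$$\mathrm{ECP}(\beta):\begin{cases}\min\limits_\pi\ \mathcal J(\pi)\\ \text{s.t. }\ \mathbb E\,g(\pi(\delta),\delta)+\rho(m+\beta)\le0,\end{cases}\tag{6}$$
over the policies for which the integrand is integrable.

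**Theorem 7.** Let Assumption 1 hold, let $m$ be a margin for $\epsilon$, and let $\beta>0$. For every policy $\pi$ feasible for ECP$(\beta)$ there is a filter $T$ such that $\pi\circ T$ is feasible for CCP (1), with no larger cost.

*Proof.* Put $F(y)=g(\pi(y),y)/\rho$. Apply Lemma 17 to $\theta F$ with $\xi=\theta\beta$. Together with (5), it gives
$$\mathbb E\,e^{\theta(F(Y)+\|Y-\delta\|)}\le\epsilon\,e^{\theta(\mathbb EF(\delta)+m+\beta)}\le\epsilon .$$
Markov's inequality and (3) finish the proof. ∎

The next theorem starts from a chance constraint of modest reliability. It needs neither integrability nor a condition on the shape of $h$.

**Theorem 8.** Let Assumption 1 hold, and suppose that
$$\mathbb P\big(g(\pi(\delta),\delta)+\rho r\le0\big)\ge q$$
for some $r\ge0$ and $q\in(0,1)$. In each of the following cases there is a filter $T$ such that $\pi\circ T$ is feasible for CCP (1), with no larger cost.

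(a) $\delta$ is standard Gaussian and $r>\Phi^{-1}(1-\epsilon)-\Phi^{-1}(q)$.

(b) Assumption 2 holds, $\eta\in(0,1)$, $r\ge r_0(\eta,q,h,\mathcal M)$ and $\epsilon\ge h((1-\eta)r)^{1-\eta}$.

*Proof.* Apply Theorem 16 or Corollary 15 to $A=\{y:g(\pi(y),y)+\rho r\le0\}$, and use (3). ∎

The threshold in (a) cannot be lowered, as the constraint $g=\delta_1-a$ with a scalar $\delta_1$ shows.

We now replace the law of $\delta$ by data. For the rest of this section the $\delta_k$ are scalar. Vectors with independent components are covered by listing the components one at a time.

Take $N$ independent trajectories $\delta^1,\dots,\delta^N$, and let $\hat\mu_k$ be the empirical law of $\delta_k^1,\dots,\delta_k^N$. The product $\hat\mu_1\otimes\dots\otimes\hat\mu_n$ lives on a scenario tree, and $\hat{\mathbb E}$ denotes its expectation. Such product estimators are known to improve statistical rates in static problems (Chaouach et al. (2022); Holzman et al. (2026)). Define the Scenario Program
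$$\mathrm{SP}(\gamma):\begin{cases}\min\limits_{\pi\text{ on the tree}}\ \mathcal J(\pi)\\ \text{s.t. }\ \hat{\mathbb E}\,g(\pi(y),y)+\rho(m+2\gamma)\le0.\end{cases}\tag{7}$$

A policy on the tree is undefined for new disturbances. Algorithm 1 extends it to all of them. There $F(y)=g(\pi(y),y)/\rho$, and $\hat F_k(y_1,\dots,y_k)$ is the conditional mean of $F$ on the tree.

---
**Algorithm 1** Executing a tree policy.

**input:** scenarios, a policy $\pi$ feasible for SP$(\gamma)$, and $c,\theta$ from (5)

1. Apply $u_0=\pi_0$.
2. For $k=1,\dots,n$, observe $\delta_k$ and perform steps 3 and 4.
3. Choose $Y_k\in\{\delta_k^1,\dots,\delta_k^N\}$ and $V_k\in\mathbb R$ that minimize, up to an error $\theta\gamma/n$,
$$\theta\hat F_k(Y_1,\dots,Y_k)+\frac{\theta}{2\gamma}(Y_k-V_k)^2+c(|\delta_k-V_k|).$$
4. Apply $u_k=\pi_k(Y_1,\dots,Y_k)$.
---

**Theorem 9.** Let Assumptions 1 and 2 hold with scalar disturbances. Let $\gamma>0$ and $\alpha\in(0,1)$, and suppose that $N\ge3$ satisfies
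$$N\ge\frac{\big(8\sigma\sqrt{n\ln N}+h^{-1}(\alpha)\big)^2}{\gamma^2}.\tag{8}$$
With confidence $1-\alpha$, the following holds simultaneously for all $\epsilon$, all margins $m$ for $\epsilon$, and all policies $\pi$ feasible for SP$(\gamma)$. Algorithm 1 defines a policy that is feasible for CCP (1) and has cost at most $\mathcal J(\pi)$.

In particular, $\pi$ may be fitted to the same data in any way. The proof uses the following bound on the quadratic Wasserstein distance $W_2$.

**Lemma 10.** If a law $\mu$ on $\mathbb R$ has Poincaré constant $\sigma^2$, its empirical law from $N\ge3$ samples satisfies $\mathbb EW_2^2(\hat\mu,\mu)\le64\sigma^2(\ln N)/N$.

*Proof.* Convolution with a Gaussian of variance $\xi$ raises $\sigma^2$ by at most $\xi$. Letting $\xi\to0$, we may assume a smooth positive density, with quantile function $Q$. If $f$ vanishes on half of the mass, then
$$\int f^2d\mu\le2\,\mathsf{Var}_\mu f\le2\sigma^2\int f'^2d\mu .$$

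We use this twice. First, apply it to the excess over each endpoint of $[Q(1/N),Q(1-1/N)]$. This shows that clipping to the interval has mean-square displacement at most $4\sigma^2/N$.

Second, put $\Gamma(u)=\int_{1/2}^uQ'(w)^2dw$ for $u\ge1/2$. Take $f(Q(w))=\Gamma(\min(w,u))$ for $w\ge1/2$, and $f=0$ below the median. This gives Muckenhoupt's bound $(1-u)\Gamma(u)\le2\sigma^2$. Integration by parts yields
$$\int_{1/2}^{1-1/N}(1-u)Q'(u)^2du\le2\sigma^2\big(1+\ln(N/2)\big),$$
and the lower half is symmetric.

A law with an absolutely continuous quantile function $\tilde Q$ satisfies $\mathbb EW_2^2\le\frac2{N+1}\int_0^1u(1-u)\tilde Q'(u)^2du$ (Bobkov and Ledoux (2019), Theorem 5.1). Apply this to the clipped law and use the triangle inequality:
$$\big(\mathbb EW_2^2(\hat\mu,\mu)\big)^{1/2}\le\Big(\sqrt{8(1+\ln(N/2))}+4\Big)\frac{\sigma}{\sqrt N}\le8\sigma\sqrt{\frac{\ln N}{N}}.\qquad∎$$

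*Proof of Theorem 9.* Let $W^2=\sum_kW_2^2(\hat\mu_k,\mu_k)$. The variable $W$ is an $N^{-1/2}$-Lipschitz function of the data. By Lemma 10, (2) and (8), we have $W\le\gamma$ with probability at least $1-\alpha$. Fix such data.

Given $Y_1,\dots,Y_{k-1}$, define
$$f(v)=\min_{z\in\{\delta_k^1,\dots,\delta_k^N\}}\Big\{\theta\hat F_k(Y_1,\dots,Y_{k-1},z)+\frac\theta{2\gamma}(z-v)^2\Big\}.$$
An optimal coupling of $\mu_k$ and $\hat\mu_k$ shows that
$$\int f\,d\mu_k\le\theta\hat F_{k-1}(Y_1,\dots,Y_{k-1})+\frac\theta{2\gamma}W_2^2(\hat\mu_k,\mu_k).$$
The value attained in step 3 exceeds $\inf_v\{f(v)+c(|\delta_k-v|)\}$ by at most $\theta\gamma/n$. Applying (4) conditionally for $k=n,\dots,1$, we obtain
$$\mathbb E\exp\Big(\theta F(Y)+\frac{\theta\|Y-V\|^2}{2\gamma}+\sum_kc(|\delta_k-V_k|)\Big)\le\exp\Big(\theta\Big[\hat{\mathbb E}F+\frac{W^2}{2\gamma}+\gamma\Big]\Big).$$
Now use $\|Y-V\|\le\gamma/2+\|Y-V\|^2/2\gamma$, and apply (5) to $d_k=|\delta_k-V_k|$. It follows that
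$$\mathbb E\,e^{\theta(F(Y)+\|Y-\delta\|)}\le\epsilon\,e^{\theta(\hat{\mathbb E}F+m+2\gamma)}\le\epsilon .$$
Feasibility follows from (3). The cost bound holds because $Y$ is always a path of the tree. ∎

**Remark 11.** Algorithm 1 need not enumerate the tree. Suppose that $\pi$ has been chosen and that $F$ varies by at most $R$ on the tree. Draw one batch of
$$M\ge8n^2R^2\gamma^{-2}\ln(4N^n/\alpha)$$
paths from the tree, and use their suffixes to estimate every $\hat F_k$. By Hoeffding's inequality and a union bound over at most $2N^n$ nodes, all errors are at most $\gamma/4n$ with probability $1-\alpha$. This accuracy suffices for step 3. Each step then takes $NM$ simulations, a polynomial number that does not depend on $\epsilon$. We make no efficiency claim for solving (7) itself.

**Remark 12.** SP inherits feasibility from ECP. For a fixed policy, $\hat{\mathbb E}g$ is an average of ordinary sample means, obtained by permuting the samples separately in each coordinate. Its variance is thus at most $M_v/N$, where $M_v=\mathsf{Var}\,g(\pi(\delta),\delta)$. By Chebyshev's inequality, a policy feasible for ECP$(\beta)$ with $\beta>2\gamma$ is feasible for SP$(\gamma)$ with probability at least $1-M_v/[N\rho^2(\beta-2\gamma)^2]$.

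**Example 13.** The factor $n/\gamma^2$ in (8) is necessary. Let $\delta$ be standard Gaussian, $u_0=(a,w)$ with $\|w\|\le1$, $g=a-\langle w,\delta\rangle$ and $J=-a$. Let $\bar\delta$ be the sample mean.

The solution of SP$(\gamma)$ is $w=\bar\delta/\|\bar\delta\|$ and $a=\|\bar\delta\|-m-2\gamma$, and its violation probability is $\Phi(a)$. For $m=\sqrt{2\ln(1/\epsilon)}$ we have $m-\Phi^{-1}(1-\epsilon)\to0$ as $\epsilon\to0$. The conclusion of Theorem 9 therefore forces $\|\bar\delta\|\le2\gamma$. Since $N\|\bar\delta\|^2$ is chi-squared with $n$ degrees of freedom, $N$ must be at least of order $n/\gamma^2$ when $\alpha\le1/2$.

Here $g$ has variance at most one. Letting $n\to\infty$ with $N$ fixed, with $a$ restricted to a large compact interval, shows that the variance-based sample size in Proposition 12 of Soudjani and Majumdar (2018) is not sufficient as stated.

## 4. CAUSAL CONCENTRATION OF MEASURE

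We now state the concentration results. They involve no control problem, and their proofs do not use the results of Section 3.

**Theorem 14.** Let Assumption 2 hold and let $\eta\in(0,1)$. There is a constant $C=C(\eta,\mathcal M)$ such that, for every $n$ and every integrable Borel function $F$, some filter satisfies
$$\mathbb E\left[\frac{e^{F(Y)-\mathbb EF(\delta)}}{h\big((1-\eta)\|Y-\delta\|\big)^{1-\eta}}\right]\le C.\tag{9}$$

**Corollary 15.** Let Assumption 2 hold and let $\eta,q\in(0,1)$. There is $r_0=r_0(\eta,q,h,\mathcal M)$ such that, for every $n$, every $r\ge r_0$ and every Borel set $A$ with $\mathbb P(\delta\in A)\ge q$, some filter satisfies
$$\mathbb P\big(Y\in A,\ \|Y-\delta\|\le r\big)\ge1-h\big((1-\eta)r\big)^{1-\eta}.$$

The event on the left implies $\delta\in A^r$, so no filter can improve on ordinary concentration. Since $h$ may be chosen as small as (2) allows, causality costs only the factors $1-\eta$. In the Gaussian case it costs nothing.

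**Theorem 16.** Let $\delta$ be standard Gaussian. For every Borel set $A$ and $r\ge0$,
$$\sup_T\ \mathbb P(Y\in A)\ge\Phi\big(\Phi^{-1}(\mathbb P(\delta\in A))+r\big),$$
where the supremum is over filters with $\|Y-\delta\|\le r$ almost surely. Equality holds for half-spaces.

### 4.1 Gaussian isoperimetry

We use the isoperimetric inequality of Sudakov and Tsirelson (1974) and Borell (1975). It states that adding the closed ball of radius $r$ to a Borel set raises $\Phi^{-1}$ of its standard Gaussian measure by at least $r$. As in the functional form of Bobkov (1997), we apply it to a subgraph.

*Proof of Theorem 16.* Define
$$a_k(y_1,\dots,y_k)=\Phi^{-1}\Big(\mathbb P\big((y_1,\dots,y_k,\delta_{k+1},\dots,\delta_n)\in A\big)\Big)\in[-\infty,\infty].$$
The filter keeps a remaining budget, given by $r_0=r$ and $r_k^2=r_{k-1}^2-|Y_k-\delta_k|^2$. At time $k$ it chooses $Y_k$ within distance $r_{k-1}$ of $\delta_k$ so as to maximize, up to an error $\xi$,
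$$M_k=\Phi\big(a_k(Y_1,\dots,Y_k)+r_k\big).$$

Fix the past, and write $a(y)=a_k(Y_1,\dots,Y_{k-1},y)$. The set $S=\{(y,z):z<a(y)\}$ has Gaussian measure $\Phi(a_{k-1}(Y_1,\dots,Y_{k-1}))$. Its sum with the closed ball of radius $r_{k-1}$ is
$$\Big\{(x,z):z<\sup_{|y-x|\le r_{k-1}}\Big[a(y)+\sqrt{r_{k-1}^2-|y-x|^2}\Big]\Big\}.$$
By the choice of $Y_k$, this set has Gaussian measure at most $\mathbb E[M_k\mid\delta_1,\dots,\delta_{k-1}]+\xi$. By isoperimetry, its measure is at least $M_{k-1}$.

Hence $\mathbb EM_n\ge M_0-n\xi$. Since $M_n=\mathbf 1_A(Y)$ and $\xi>0$ is arbitrary, the inequality follows. For a half-space, its right side equals $\mathbb P(\delta\in A^r)$, which is also an upper bound. ∎

### 4.2 Causal product property

**Lemma 17.** Let $c$ be admissible, $F$ an integrable Borel function, and $\xi>0$. Some filter satisfies
$$\mathbb E\exp\Big(F(Y)-\mathbb EF(\delta)+\sum_kc(|Y_k-\delta_k|)\Big)\le e^\xi.\tag{10}$$

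*Proof.* Replacing $F$ by $\max(F,-R)$ for large $R$ increases $F$ and changes its mean arbitrarily little. We may thus assume that $F$ is bounded below. Put
$$F_k(y_1,\dots,y_k)=\mathbb EF(y_1,\dots,y_k,\delta_{k+1},\dots,\delta_n).$$
Choose $Y_k$ to minimize $F_k(Y_1,\dots,Y_k)+c(|Y_k-\delta_k|)$ up to an error $\xi/n$. These values are finite by induction. Since $\delta_k$ is independent of the past, (4) gives
$$\mathbb E\big[e^{F_k(Y_1,\dots,Y_k)+c(|Y_k-\delta_k|)}\,\big|\,\delta_1,\dots,\delta_{k-1}\big]\le e^{\xi/n+F_{k-1}(Y_1,\dots,Y_{k-1})}.$$
Apply this for $k=n,\dots,1$. ∎

### 4.3 General concentration functions

It remains to extract an admissible cost from Assumption 2.

**Proposition 18.** Let Assumption 2 hold and let $\eta\in(0,1)$. There are an admissible $c$ and a constant $D$, depending only on $\eta$ and $\mathcal M$, such that
$$\sum_kc(d_k)\ge(1-\eta)\ln\frac1{h((1-\eta)\|d\|)}-D\tag{11}$$
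for all finite non-negative sequences $d$. If $h(t)\le Ke^{-t^2/2s^2}$, then $d^2/2s^2$ is admissible.

We use four published results. Here $H(\nu|\mu)$ is the relative entropy and $\chi^2(\nu|\mu)=\mathsf{Var}_\mu(d\nu/d\mu)$.

- **(F1)** Suppose that, for some $r>0$ and $a<1/2$, every set $A$ of measure at least $1/2$ in every power of $\mu$ has $\mu^\ell(A^r)\ge1-a$. Then $\mu$ satisfies the Poincaré inequality with $\sigma=r/\Phi^{-1}(1-a)$ (Gozlan et al. (2015), Theorem 1.6).
- **(F2)** If all such sets satisfy $\mu^\ell(A^{t_0+t})\ge1-e^{-\lambda t^2}$ for a fixed $t_0$ and all $t\ge0$, then $\lambda W_2^2(\nu,\mu)\le H(\nu|\mu)$ for all $\nu$ (Gozlan (2009)).
- **(F3)** The Poincaré inequality implies $W_2^2(\nu,\mu)\le4\sigma^2\chi^2(\nu|\mu)$ (Peyre (2018); Liu (2020)). Gaussian smoothing extends this from smooth positive densities to arbitrary $\mu$, because it does not increase $\chi^2$.
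- **(F4)** If finite measures satisfy $\nu_1(B)\le\nu_2(B^d)$ for all closed $B$, then $\nu_1$ can be transported to a measure below $\nu_2$ by moving each point at most $d$ (Strassen (1965), with a dummy source carrying the excess mass of $\nu_2$).

Define the best exponent
$$\psi(t)=\inf_{\nu,f}\ \ln\frac1{\nu(f-\mathbb E_\nu f>t)},$$
where $\nu$ and $f$ range as in Assumption 2. It is non-decreasing, and $\psi\ge\ln(1/h)$.

Given $t_1,t_2>0$ and $1$-Lipschitz functions $f_1,f_2$ on two products, the function $(t_1f_1+t_2f_2)/\sqrt{t_1^2+t_2^2}$ is $1$-Lipschitz on the joint product. By independence,
$$\psi\Big(\sqrt{t_1^2+t_2^2}\Big)\le\psi(t_1)+\psi(t_2).\tag{12}$$
Some member of $\mathcal M$ is not a point mass, so $\psi$ is finite near zero, and by (12) it is finite everywhere. In particular $h>0$. Fekete's lemma gives
$$\lambda_*:=\lim_{t\to\infty}\frac{\psi(t)}{t^2}=\inf_{t>0}\frac{\psi(t)}{t^2}<\infty .$$

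Fix $t_0>0$ with $h(t_0)<1/2$. If $\nu(A)\ge1/2$, then $A$ contains a point where $\operatorname{dist}(\cdot,A)$ is within $t_0$ of its mean. That mean is therefore at most $t_0$, and
$$\nu\big(\operatorname{dist}(\cdot,A)>t_0+t\big)\le e^{-\psi(t)}.\tag{13}$$
With $t=t_0$, (F1) gives the common Poincaré constant $\sigma^2$ announced in Section 2.

The next lemma uses many copies of $\mu$ to turn concentration into expansion of small sets.

**Lemma 19.** Let $\mu\in\mathcal M$, let $B$ be closed, and let $d=t+2t_0$ with $t\ge0$. Then $\mu(B^d)>1/2$ or $\mu(B)\le8e^{-\psi(t)}\mu(B^d)$.

*Proof.* Put $a=\mu(B^d)$. We may assume $0<a\le1/2$. Take $\ell=\lfloor1/(2a)\rfloor\ge1/(4a)$ copies of $\mu$. The set $A$ of points with no coordinate in $B^d$ has measure at least $1-\ell a\ge1/2$. The set of points with some coordinate in $B$ has measure at least
$$\ell\mu(B)(1-a)^{\ell-1}\ge\frac{\mu(B)}{8a}.$$
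Its distance from $A$ is at least $d>t_0+t$, so (13) applies. ∎

Put $\varphi(d)=(1-\eta)\psi((1-\eta)d)$. In the next lemma we split a density into a bounded part and large values, a device also used by Cattiaux and Guillin (2006). Each layer of large values is spread out at a cost slightly below its entropy. The remaining transport is paid for by the Poincaré inequality.

**Lemma 20.** There is $\lambda>0$ such that $c(d)=\min\{\lambda d^2,\varphi(d)\}$ has the following property. For every $\mu\in\mathcal M$ and every $\nu$ of finite relative entropy, there are $X\sim\nu$ and $Z\sim\mu$ with
$$\mathbb E\,c(|X-Z|)\le H(\nu|\mu).\tag{14}$$

*Proof.* Let $\tau_j=\inf\{t:\psi(t)\ge(1+\eta/2)j\}$ and $d_j=\tau_j+3t_0$. Each $\tau_j$ is finite, and $\tau_j\to\infty$. Choose $j_0\ge2$ such that $\sum_{j\ge j_0}8e^{1-\eta j/2}\le1$ and, for all $j\ge j_0$,
$$(1-\eta)d_j<(1-\tfrac\eta2)\tau_j,\qquad(1-\eta)(1+\tfrac\eta2)j\le(1-\tfrac\eta2)(j-1).\tag{15}$$

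Write $\omega=d\nu/d\mu$, $H=H(\nu|\mu)$ and $L_j=\{e^j<\omega\le e^{j+1}\}$. The entropy is the $\mu$-integral of $\omega\ln\omega-\omega+1\ge0$. This integrand is at least $(j-1)\omega$ on $L_j$, and at least $e^{-j_0}(\omega-1)^2/2$ where $\omega\le e^{j_0}$. Hence
$$\sum_{j\ge j_0}(j-1)\nu(L_j)\le H,\qquad\int_{\omega\le e^{j_0}}(\omega-1)^2d\mu\le2e^{j_0}H.\tag{16}$$
In particular, $b:=\nu(\omega>e^{j_0})\le H$.

*Step 1: spreading the layers.* Apply Lemma 19 with $t=\tau_j+t_0$. Using $\nu(B\cap L_j)\le\min\{e^{j+1}\mu(B),\nu(L_j)\}$, each of its two alternatives gives
$$\nu(B\cap L_j)\le\big(8e^{1-\eta j/2}+2\nu(L_j)\big)\,\mu(B^{d_j})$$
for every closed $B$. By (F4), the restriction of $\nu$ to $L_j$ can be moved by at most $d_j$ to a measure of density at most $8e^{1-\eta j/2}+2\nu(L_j)$.

Do this for all $j\ge j_0$, and leave the remaining mass in place. This couples $X\sim\nu$ with a variable $X'$ whose law $\nu'$ has density
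$$\omega\mathbf 1\{\omega\le e^{j_0}\}+w,\qquad0\le w\le3,\qquad\int w\,d\mu=b .$$

*Step 2: the bounded remainder.* By (16) and $\mu(\omega>e^{j_0})\le b$,
$$\chi^2(\nu'|\mu)\le2(2e^{j_0}H+b)+6b\le(4e^{j_0}+8)H.$$
By (F3) and gluing, there is $Z\sim\mu$ with $\mathbb E|X'-Z|^2\le4\sigma^2(4e^{j_0}+8)H$.

*Step 3: the total cost.* Let $d=|X-Z|$. If $|X'-Z|\ge\eta d/2$, then $c(d)\le4\lambda\eta^{-2}|X'-Z|^2$.

Otherwise $|X-X'|>(1-\eta/2)d$. Then $X$ lies in some $L_j$ with $j\ge j_0$, and $(1-\eta/2)d<d_j$. By (15), $(1-\eta)d<\tau_j$, and so
$$c(d)\le(1-\eta)(1+\eta/2)j\le(1-\eta/2)(j-1).$$
Adding the two cases and using (16), we get
$$\mathbb E\,c(|X-Z|)\le\Big(1-\frac\eta2+\frac{16\lambda\sigma^2(4e^{j_0}+8)}{\eta^2}\Big)H.$$
This is at most $H$ for a small $\lambda$ that depends on neither $\mu$ nor $\nu$. ∎

*Proof of Proposition 18.* We first recall why (14) implies (4). Let $f_R$ be the infimum in (4), truncated above at $R$, and take $d\nu\propto e^{f_R}d\mu$. Then
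$$\ln\int e^{f_R}d\mu=\mathbb Ef_R(X)-H(\nu|\mu)\le\mathbb Ef(Z)+\mathbb Ec(|X-Z|)-H(\nu|\mu)\le\int f\,d\mu .$$
Letting $R\to\infty$ gives (4).

Suppose that $\lambda_*>0$. Since $\psi(t)\ge\lambda_*t^2$, (13) and (F2) show that $c(d)=\lambda_*d^2$ is admissible. Moreover $\varphi(d)/d^2\to(1-\eta)^3\lambda_*$, so $\varphi(d)\le\lambda_*d^2+D$ for some $D$ and all $d$. This gives (11). If $h(t)\le Ke^{-t^2/2s^2}$, then $\lambda_*\ge1/2s^2$, which proves the last assertion.

Suppose that $\lambda_*=0$, and take $c$ from Lemma 20. Now $\varphi(d)/d^2\to0$, so $\varphi(d)\le\lambda d^2+D$ for some $D$ and all $d$. Let $S$ be the set of indices with $c(d_k)=\lambda d_k^2$. By (12),
$$\varphi(\|d\|)\le\varphi\Big(\big(\textstyle\sum_{k\in S}d_k^2\big)^{1/2}\Big)+\sum_{k\notin S}\varphi(d_k)\le D+\sum_kc(d_k).$$
Since $\psi\ge\ln(1/h)$, this proves (11). ∎

*Proof of Theorem 14.* Combine (10), for $\xi=1$, with (11). The constant is $C=e^{D+1}$. ∎

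*Proof of Corollary 15.* Write $h_\eta(r)=h((1-\eta)r)^{1-\eta}$. Apply Theorem 14 to $F=\mathbf 1_{A^c}\ln(1/h_\eta(r))$. If $Y\notin A$ or $\|Y-\delta\|>r$, then $e^{F(Y)}/h_\eta(\|Y-\delta\|)\ge1/h_\eta(r)$. By Markov's inequality, this failure event has probability at most
$$C\,h_\eta(r)^{\mathbb P(\delta\in A)}.\tag{17}$$

We use (17) twice, with $\eta<1/3$. Choose $r_1$ with $Ch_\eta(r_1)^q\le\eta$, and let $T_1$ be the filter for $A$ and $r_1$. The set $A_1$ on which $T_1$ succeeds has probability at least $1-\eta$. Let $T_2$ be the filter for $A_1$ and $r-r_1$.

The composition $T_1\circ T_2$ is a filter. It reaches $A$ within distance $r$, except with probability at most $Ch_\eta(r-r_1)^{1-\eta}$. For large $r$ this is at most $h_{3\eta}(r)$. Replacing $\eta$ by $\eta/3$ proves the claim. ∎

*Proof of Proposition 6.* In (a), the cost is admissible by Proposition 18, and (5) follows by completing the square.

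In (b), the function $\psi_0=\ln(1/h)$ is convex and tends to infinity. For large $t$ it has a supporting line at $t$ with slope $\vartheta>0$. Inserting this line in (11) gives
$$\sum_kc(d_k)\ge(1-\eta)^2\vartheta\Big(\|d\|-\frac t{1-\eta}\Big)+(1-\eta)\psi_0(t)-D.$$
Take $t=(1-\eta)^{-2}h^{-1}(\epsilon)$. Convexity gives
$$\psi_0(t)\ge\psi_0(0)+(1-\eta)^{-2}\big(\ln(1/\epsilon)-\psi_0(0)\big),$$
so $(1-\eta)\psi_0(t)-D\ge\ln(1/\epsilon)$ for small $\epsilon$. Thus $(1-\eta)^{-3}h^{-1}(\epsilon)$ is a margin, and so is any larger number. Since $\eta$ is arbitrary, (b) follows. ∎

### 4.4 Dependent disturbances

Independence cannot be replaced by concentration of the joint law, even when that law is log-concave.

**Example 21.** Let $a_i=\xi_i+\xi_i'$ and $b_i=\xi_i-\xi_i'$, where all $\xi_i,\xi_i'$ are independent standard exponentials. The joint law is a $\sqrt2$-Lipschitz linear image of a product exponential measure. It is therefore log-concave and satisfies (2) with an $h$ independent of $n$. Given $a_i$, the variable $b_i$ is uniform on $[-a_i,a_i]$.

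Reveal $a_1,b_1,\dots,a_n,b_n$ in this order. The controller must select one index $i$, after seeing $a_i$ and before seeing $b_i$. The constraint function is $g=1-b_i$, so $\rho=1$.

Select the first index with $a_i\ge\ln n$, or the last index if there is none. For large $n$, this policy satisfies $g+(\tfrac12\ln n-1)\le0$ with probability at least $1/5$. By symmetry, however, every policy violates $g\le0$ with probability at least $1/2$. Thus Theorem 8(b) fails for this sequence of laws.

## 5. CASE STUDY: LQG PROBLEM

Consider the system
$$x_{k+1}=\mathsf Ax_k+\mathsf Bv_k+\mathsf G\delta_{k+1},$$
with a given $x_0$, standard Gaussian noise and an observed state. Assume that $\mathsf G$ is injective, so that past disturbances can be recovered. Assume also that $\mathsf A_K=\mathsf A+\mathsf B\mathsf K$ is stable for some $\mathsf K$. Any state-feedback controller can be written as $v_k=\mathsf Kx_k+u_k$, with $u$ given by a policy.

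The trajectory must lie in a Borel set $\mathcal C$, which may encode obstacles or a temporal specification. Hokayem et al. (2013) and Soudjani and Majumdar (2018) treat the case where $\mathcal C$ is a ball.

**Sensitivity.** Let $\Sigma=\mathsf A_K\Sigma\mathsf A_K^T+\mathsf G\mathsf G^T$. For fixed $u$, the trajectory is Lipschitz in $\delta$ for the norm $\max_k|x_k|$, with constant $\rho=\|\Sigma\|^{1/2}$. Let $\mathcal Q$ be the realized quadratic cost. Its square root is Lipschitz in $\delta$ with a constant $\rho_{\mathcal Q}$, the $H_\infty$ gain from the disturbance to the weighted state and input under $\mathsf K$. Neither constant depends on the horizon.

**Reliability.** Say that a trajectory has clearance $\ell$ if its distance from the complement of $\mathcal C$ exceeds $\ell$. By Theorem 16, a controller that achieves clearance $6\rho$ with probability $1/2$ can be filtered into one that stays in $\mathcal C$ with probability $1-10^{-9}$.

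For the system of Soudjani and Majumdar (2018),
$$\mathsf A=\begin{bmatrix}-1&10\\0&-2\end{bmatrix},\qquad\mathsf B=\begin{bmatrix}1\\1\end{bmatrix},\qquad\mathsf G=0.1\,\mathsf B,$$
the gain $\mathsf K=\frac1{11}[-1\ \ 34]$ makes $\mathsf A_K$ nilpotent. It gives $\Sigma=0.01\begin{bmatrix}145&13\\13&2\end{bmatrix}$ and $\rho<1.21$. A clearance of $7.3$ thus suffices, for every horizon and every $\mathcal C$. The filter preserves hard bounds on $u$. Bounds on the total input $v$ are not preserved automatically, and would have to be included in the specification.

**Quadratic cost.** Let $\epsilon,q<1/2$ and $r>\Phi^{-1}(1-\epsilon)+\Phi^{-1}(1-q)$. Suppose that a controller has expected cost at most $\mathcal Q_0$ and achieves clearance $\rho r$ with probability at least $1-q$. By Markov's inequality, it achieves both this clearance and $\mathcal Q\le\mathcal Q_0/(1-2q)$ on a set of probability at least $q$.

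Apply Theorem 16 to that set. With probability at least $1-\epsilon$, the filtered controller stays in $\mathcal C$ and satisfies
$$\sqrt{\mathcal Q}\le\sqrt{\frac{\mathcal Q_0}{1-2q}}+\rho_{\mathcal Q}\,r .$$
The last term is independent of the horizon, so its relative effect vanishes when $\mathcal Q_0$ grows with the horizon.

## 6. CONCLUSION

We showed that dimension-free concentration of independent disturbances can be realized causally. The result is exact for Gaussian isoperimetry and keeps the asymptotic tail exponent in general. It extends the concentration approach to chance constraints to arbitrary measurable feedback policies, with a margin governed by the open-loop sensitivity alone. For scalar disturbances, a nearly linear number of sampled trajectories certifies all violation levels at once. The constants in the general theorem depend on the disturbance laws and are not explicit. Solving the resulting non-convex scenario program remains a separate task.
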